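\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Ncal}{\mathcal{N}}
\let\hat\widehat

\title{A Short Proof of the Lower Bound for\\
Union Support Recovery in Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a half-page, self-contained proof of the minimax lower bound
  of Kolar, Lafferty and Wasserman for variable selection in the
  multi-task Normal means model. The pigeonhole principle finds a row
  that the estimator seldom selects. We plant a signal with random
  signs in that row and apply the Cauchy--Schwarz inequality once. The
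  proof yields the original constants and removes a side condition
  from the theorem. It also shows that the probability of error tends
  to one as the number of irrelevant variables grows.
\end{abstract}

\section{Introduction}

We are interested in how strong a sparse signal must be before one can
tell which variables carry it. In \emph{multi-task learning} the same
variables are observed in several related tasks, and a relevant
variable may be active in only a few of them. The goal is to find the
union of the supports of the tasks.

\citet{kolar11union} study this question in a Normal means model. They
prove a lower bound on the signal strength that any procedure needs,
and use it as the benchmark for the Lasso and two versions of the group
Lasso. Their proof reduces selection to a test between two mixtures.
It bounds the distance between the mixtures by a calculation in the
style of \citet{baraud02}, which passes through the overlap of two
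random sets and a comparison of hypergeometric and binomial variables
taken from \citet{aldous85}.

Later work treats related selection problems. \citet{butucea23}
identify the minimax selector when each observation has one of two
known distributions, and derive conditions for recovery under group
sparsity. \citet{liu25} give necessary and sufficient signal
conditions in regression with sparsity both between and within groups.
General lower bounds for testing many hypotheses against a reference
measure are developed in \citet{tsybakov09}, \citet{guntuboyina11},
\citet{venkataramanan18} and \citet{gerchinovitz20}. We are not aware,
however, of a second proof of the theorem of \citet{kolar11union}.

In this paper we prove that theorem directly, with no testing lemma and
no combinatorial calculation. The individual ideas are standard, and
their sources are given in \S\ref{sec:discussion}.

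\subsection{The Normal Means Model}

There are $p$ variables and $k$ tasks. Write $[p]=\{1,\ldots,p\}$ and
$[0]=\emptyset$. For an unknown matrix $M=(\mu_{ij})\in\RR^{p\times
k}$, we observe
\begin{equation}
  \label{eq:model}
  Y_{ij}=\xi_{ij}\mu_{ij}+\sigma Z_{ij},\qquad i\in[p],\ j\in[k],
\end{equation}
where the variables $Z_{ij}\sim\Ncal(0,1)$ and $\xi_{ij}\sim{\rm
Bernoulli}(\epsilon)$ are all independent. The noise level $\sigma>0$
is known; the sample size $n$ enters only through
$\sigma=\sigma_0/\sqrt n$. The activation probability is
$\epsilon=k^{-\beta}$ with $\beta\in[0,1)$.

Let $\PP_M$ be the law of $Y=(Y_{ij})$ and let $S(M)$ be the set of
indices of the non-zero rows of $M$. An estimator $\hat S$ is a
measurable function of $Y$ whose values are subsets of $[p]$. This
includes $\hat S=S(\hat\mu)$ for any estimator $\hat\mu$ of $M$.

\subsection{Overview of the main results}

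We obtain two results from one argument.
\begin{enumerate}
\item We prove Theorem~1 of \citet{kolar11union} with its stated
  constants and without its hypothesis $k^{-\beta}u<1$, which limits
  the number of variables in terms of the number of tasks.
\item We bound the minimax probability of error at every signal
  strength. In the range covered by the original theorem, this bound
  tends to one as $p-s\to\infty$, where $s$ is the number of non-zero
  rows. The original bound stays below one half.
\end{enumerate}
The upper bounds of \citet{kolar11union} for particular penalties are
separate results, and we do not revisit them.

\subsection{Organization of the paper}

The lower bound is stated in \S\ref{sec:lower}. In
\S\ref{sec:discussion} we compare our argument with earlier ones. The
proofs are in \S\ref{sec:proofs} and rely on none of the cited work.

\section{Lower bound on the support recovery}
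\label{sec:lower}

Let $\MM[\mu,s]$ be the class of $p\times k$ matrices in which $s$ rows
have all their entries at least $\mu$ in absolute value and the other
rows vanish. The minimax probability of error over this class is
\begin{equation*}
  R(\mu)=\inf_{\hat S}\ \sup_{M\in\MM[\mu,s]}\PP_M[\hat S\neq S(M)].
\end{equation*}
We take $1\le s<p$, as is implicit in \citet{kolar11union}, since for
$s=0$ or $s=p$ the support is known in advance. Thus
\begin{equation*}
  N:=p-s+1\ge2.
\end{equation*}

\begin{theorem}
  \label{thm:lower}
  Let $\alpha\in(0,1)$, and set
  \begin{equation}
    \label{eq:mumin}
    \mu_{\min}^2=\sigma^2\ln\Big(1+u+\sqrt{2u+u^2}\Big),
    \qquad
    u=\frac{\ln(1+\alpha^2N/2)}{2k^{1-2\beta}}.
  \end{equation}
  Then, for every $\mu\le\mu_{\min}$,
  \begin{equation*}
    R(\mu)\ \ge\ 1-\frac1N-\frac\alpha2\ \ge\ \frac12(1-\alpha).
  \end{equation*}
\end{theorem}
See \S\ref{sec:proof-thm} for the proof.

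Theorem~1 of \citet{kolar11union} is the inequality
$R(\mu)\ge\frac12(1-\alpha)$, for the same $\mu_{\min}$, under the
additional assumptions $\alpha<\frac12$ and $k^{-\beta}u<1$. Since
$\operatorname{arcosh}x=\ln(x+\sqrt{x^2-1})$, the first formula in
\eqref{eq:mumin} says that
\begin{equation}
  \label{eq:cosh}
  \cosh(\mu_{\min}^2/\sigma^2)-1=u.
\end{equation}
The proof uses the value of $\mu_{\min}$ only in its last step.
Stopping just before that step gives the following.

\begin{corollary}
  \label{cor:all}
  Let $\mu>0$ and $v=\cosh(\mu^2/\sigma^2)-1$. Then
  \begin{equation}
    \label{eq:all}
    R(\mu)\ \ge\ 1-\frac1N-\sqrt{\frac{(1+\epsilon^2v)^k-1}{N}}.
  \end{equation}
  In particular, $R(\mu)\ge1-2N^{-(1-\gamma)/2}$ whenever
  $k^{1-2\beta}v\le\gamma\ln N$ with $\gamma\in(0,1)$. In the setting
  of Theorem~\ref{thm:lower}, $R(\mu)\ge1-2N^{-1/4}$.
\end{corollary}
See \S\ref{sec:proof-cor} for the proof.

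\section{Discussion}
\label{sec:discussion}

Our proof plants the same random row as the proof of
\citet{kolar11union}; we refer throughout to the arXiv version of that
paper. Two changes make the argument short.

The first is to choose the location of the row after seeing the
estimator. The original proof splits the $N$ candidate locations into
odd and even ones, assuming $N$ even, and forms a mixture over each
half. It then invokes the two-point testing bound and expands the
second moment of the difference of the two mixtures. We instead run the
estimator on data with only $s-1$ non-zero rows, and pick a way of
completing the support that it rarely outputs. Only one location then
needs to be examined. The same device is familiar from lower bounds for
bandits, where one perturbs the least played arm
\citep[Chapter~15]{lattimore20}.

The second is to keep the entries of the row independent. The original
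proof conditions on the number of active tasks, which makes the entries
dependent. This leads to a hypergeometric overlap, its comparison with
a binomial variable, and two nested binomial generating functions. The
condition $k^{-\beta}u<1$ is used to bound the last of these. Without
the conditioning, the likelihood ratio is a product of $k$ independent
factors, and its variance can be written down exactly. This is the
symmetric three-point prior of sparse signal detection
\citep{ingster03}; see also \citet[Section~5.2]{ingster10} for the
product form and \citet{gayraud12} for a second moment of this kind.

The closest general result is the $\chi^2$ version of Fano's
inequality. It says that a test among $N$ distributions, whose average
$\chi^2$ divergence from a reference distribution is $V$, has average
success probability at most $1/N+\sqrt{V/N}$.
\citet[Example~II.5]{guntuboyina11} derives it from the formula for the
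Bayes risk and an inequality for $f$-divergences.
\citet{gerchinovitz20} derive it from data processing and joint
convexity. Our display \eqref{eq:cs} has the same right-hand side, and
we claim no novelty for that bound. A minimax statement needs only one
bad hypothesis, so here the pigeonhole principle and one line of
Cauchy--Schwarz replace those derivations.

The random signs cannot simply be dropped. Suppose that $\beta=0$ and
that the non-zero entries are known to be positive. Thresholding the
row sums at $k\mu/2$ then fails with probability at most
$p\exp(-k\mu^2/(8\sigma^2))$. For fixed $p$, $s$ and $\alpha$, the
ratio $\mu_{\min}^2/\sigma^2$ is of order $k^{-1/2}$, so at
$\mu=\mu_{\min}$ this probability tends to zero as $k\to\infty$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-thm}

Rescale so that $\sigma=1$. We may take $\mu>0$, because $\MM[\mu,s]$
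grows as $\mu$ decreases. Fix an estimator $\hat S$.

\medskip\noindent{\bf Choose a row.}
Let $M_0$ have its first $s-1$ rows equal to $(\mu,\ldots,\mu)$ and its
other rows zero. Write $\PP_0=\PP_{M_0}$, with expectation $\EE_0$. The
$N$ events $\{\hat S=[s-1]\cup\{i\}\}$, $s\le i\le p$, are disjoint.
Hence we can fix an $i$ whose event, call it $A$, has $\PP_0[A]\le1/N$.

\medskip\noindent{\bf Plant a signal in it.}
Obtain $M$ from $M_0$ by filling row $i$ with independent entries
uniform on $\{-\mu,\mu\}$. Every value of $M$ lies in $\MM[\mu,s]$ and
satisfies $\{\hat S=S(M)\}=A$. Let $\overline\PP$ be the average of
$\PP_M$ over these $2^k$ values. Under $\overline\PP$ the entries of
$Y$ are independent. Those outside row $i$ have the same law as under
$\PP_0$, and those in row $i$ have law
$(1-\epsilon)\Ncal(0,1)+\frac\epsilon2\Ncal(\mu,1)
+\frac\epsilon2\Ncal(-\mu,1)$ instead of $\Ncal(0,1)$. Therefore
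\begin{equation*}
  L:=\frac{d\overline\PP}{d\PP_0}
   =\prod_{j\in[k]}\big(1+\epsilon\,h(Y_{ij})\big),
  \qquad h(y)=e^{-\mu^2/2}\cosh(\mu y)-1.
\end{equation*}
For $Z\sim\Ncal(0,1)$, the identities $\EE\cosh(tZ)=e^{t^2/2}$ and
$2\cosh^2x=1+\cosh2x$ give $\EE h(Z)=0$ and
$\EE h(Z)^2=\cosh(\mu^2)-1=:v$. By independence, $\EE_0L=1$ and
$\EE_0L^2=(1+\epsilon^2v)^k$.

\medskip\noindent{\bf Apply Cauchy--Schwarz.}
Since $\EE_0(L-1)^2=\EE_0L^2-1$ and $\PP_0[A]\le1/N$,
\begin{equation}
  \label{eq:cs}
  \overline\PP[A]=\PP_0[A]+\EE_0\big[(L-1)\mathbf 1_A\big]
  \le\frac1N+\sqrt{\frac{(1+\epsilon^2v)^k-1}{N}}.
\end{equation}
If $\mu\le\mu_{\min}$, then $v\le u$ by \eqref{eq:cosh}, and so
\begin{equation*}
  (1+\epsilon^2v)^k\le\exp(k^{1-2\beta}u)
  =\sqrt{1+\alpha^2N/2}\le1+\alpha^2N/4.
\end{equation*}
Thus $\overline\PP[A]\le1/N+\alpha/2$. Since $\overline\PP$ is an
average, some value of $M$ has
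\begin{equation*}
  \PP_M[\hat S\ne S(M)]\ \ge\ 1-\frac1N-\frac\alpha2\ \ge\ \frac12(1-\alpha),
\end{equation*}
where the last step uses $N\ge2$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}
\label{sec:proof-cor}

Display \eqref{eq:cs} holds for every $\mu>0$ and every estimator,
which proves \eqref{eq:all}. If $k^{1-2\beta}v\le\gamma\ln N$, then
$(1+\epsilon^2v)^k\le N^\gamma$, so each of the two terms subtracted in
\eqref{eq:all} is at most $N^{-(1-\gamma)/2}$. Finally, if
$\mu\le\mu_{\min}$, then
$k^{1-2\beta}v\le\frac12\ln(1+\alpha^2N/2)\le\frac12\ln N$, because
$\alpha<1$ and $N\ge2$. So we may take $\gamma=\frac12$. \qed

\end{document}
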